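\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb,bm,enumerate,booktabs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\btheta}{{\bm\theta}}
\newcommand{\de}{{\mathrm{de}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{\mathcal D}{\longrightarrow}}

\title{\bf AutoGFI with Its Rejection Step: Limit Laws, Efficiency and Coverage in Models with Additive Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
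Generalized fiducial inference builds a distribution for a parameter by inverting the equation that generated the data. For additive errors, the AutoGFI algorithm of Du, Hannig, Lee, Su and Zhang does this in four steps: simulate the errors, refit, debias, and reject draws whose loss exceeds a tolerance. Their limit theorem omits the last step, and they leave open whether rejection improves precision. This paper gives the limit theory of the complete algorithm in smooth nonlinear regression. When the acceptance probability stays positive, the accepted draws are asymptotically extended skew-normal. When it vanishes, they are asymptotically normal around the maximizer of a Gaussian-smoothed likelihood, whose smoothing level is determined by the tolerance. For tolerances $o(n^{1/2})$ the least squares covariance in the earlier theorem drops to the Cram\'er--Rao bound and coverage is asymptotically exact. The exponent $1/2$ is sharp, although $o(n)$ suffices for symmetric errors. At intermediate tolerances, rejection can make the draws inconsistent for skewed errors, and can bring coverage arbitrarily close to zero for symmetric ones.
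\end{abstract}

\section{Introduction}\label{sec:intro}

A fiducial distribution, in the sense of \citet{Fisher30}, transfers the randomness of an error variable with known law to the unknown parameter. It yields interval estimates without a prior. Generalized fiducial inference (GFI) turns this idea into a recipe \citep{Hannig09,Hannig16}. One simulates the error, finds the parameter that best reproduces the data, keeps it if the misfit is at most $\epsilon$, and lets $\epsilon\to0$. The limiting distribution satisfies Bernstein--von Mises theorems \citep{Hannig09,SH14,BH24}. In those theorems the tolerance has reached zero before the sample size starts to grow.

A rejection sampler has to use a positive tolerance. \citet{LH20} saw in simulations that lowering it can shorten fiducial intervals. For regression with additive errors, \citet{Du24} combined rejection with a penalty and a debiasing step, and named the result AutoGFI. Their main result (their Theorem~6) shows that the debiased estimator and the debiased fiducial draw, suitably centered, have the same normal limit, and that debiasing shrinks the bias by a factor $o_P(1)$. The limiting covariance is that of least squares, and the theorem concerns the algorithm without rejection. In their Remark~1 they suggest that rejection may lower the asymptotic variance, and leave the question for later work.

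The effect of a tolerance is better understood in approximate Bayesian computation (ABC). \citet{Wilkinson13} observed that it amounts to exact inference in a model with extra noise. \citet{Frazier18} and \citet{LF18} found the critical tolerances for summary statistics of fixed dimension. Closest to the present work, \citet{DS11} impose a tolerance on each observation separately. They obtain a Bernstein--von Mises theorem around a biased point, with a bias quadratic in the tolerance radius. These results do not apply to AutoGFI. It places a single hard constraint on all $n$ residuals, so the acceptance probability does not factor over observations. It also optimizes over the parameter instead of drawing it from a prior, which changes the limiting variance.

This paper extends the theorem of \citet{Du24} to the complete algorithm. The findings are the following.
\begin{itemize}
\item {\em Limit laws}: We find the law of the accepted draws given the data, both when the acceptance probability stays positive and when it tends to zero at any speed. The tolerance may depend on the data.
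\item {\em Efficiency}: For $\epsilon=o(n^{1/2})$ and a sufficiently light penalty, AutoGFI attains the Cram\'er--Rao bound with asymptotically exact coverage, although it only ever fits by least squares. The rate $n^{1/2}$ is sharp.
\item {\em Coverage}: Validity at $\epsilon=\infty$ and near $\epsilon=0$ does not extend to the tolerances in between. Among smooth symmetric unimodal error laws with all moments, only the normal gives correct coverage at every tolerance.
\item {\em Cost}: We compute the exponential rate of the acceptance probability. A first-order gain in precision requires exponentially many proposals.
\end{itemize}

Section~\ref{sec:back} recalls the role of the tolerance in GFI, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:smooth} introduces the smoothed likelihood. The main results are in Section~\ref{sec:theory}, and Sections~\ref{sec:sym} and~\ref{sec:skew} apply them to symmetric and skewed errors. Section~\ref{sec:conc} concludes, and the proofs follow it.

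\section{Background on the Fiducial Tolerance}\label{sec:back}

Suppose that $\bm Y=\bm F(\btheta,\bm U)$, where the law of $\bm U$ is known. Given data $\bm y$ and an independent copy $\bm U^*$ of $\bm U$, let $\btheta^*$ minimize $\|\bm y-\bm F(\btheta,\bm U^*)\|^2/2$. Consider the law of $\btheta^*$ conditional on the minimum being at most $\epsilon$. Its weak limit as $\epsilon\to0$, for fixed data, is the generalized fiducial distribution of \citet{Hannig16}.

Under their smoothness conditions this limit has a density proportional to the likelihood times a Jacobian. It can therefore be studied much like a posterior. At $\epsilon=\infty$ there is no conditioning, and $\btheta^*$ is an ordinary $M$-estimator computed from perturbed data. Neither description is available for $0<\epsilon<\infty$.

\section{AutoGFI and Its Accepted Distribution}\label{sec:alg}

Let $Y_i=G(X_i,\btheta_0)+U_i$ for $i=1,\dots,n$, with parameter space $K\subset\mathbb R^p$ and i.i.d.\ errors of known law. Write $G_i(\btheta)=G(X_i,\btheta)$ and $e_i(\btheta)=Y_i-G_i(\btheta)$, and let $\dot G$ and $\ddot G$ be the gradient and Hessian in $\btheta$. Define
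\[
L(\btheta)=\tfrac12\sum_i\{e_i(\btheta)-U_i^*\}^2,\quad
\hat L(\btheta)=\tfrac12\sum_ie_i(\btheta)^2,\quad
L_0(\btheta)=\tfrac12\sum_i\{G_i(\btheta_0)-G_i(\btheta)\}^2 .
\]
Let $\lambda_n$ be a penalty with gradient $\bm\xi_n$, and let $\epsilon_n\in(0,\infty]$. Both may depend on the data. Algorithm~\ref{alg} is the procedure of \citet{Du24} with squared error loss. We adopt the convention that a draw outside $K$ is rejected, and we choose all minimizers measurably.

\begin{algorithm}[ht]
\caption{AutoGFI \citep{Du24}}\label{alg}
\begin{enumerate}
\item Draw $U_1^*,\dots,U_n^*$ from the error law, independently of each other and of the data.
\item Let $\btheta^*$ minimize $L+\lambda_n$ over $K$.
\item Put $\btheta^*_\de=\btheta^*+\{\nabla^2L(\btheta^*)\}^{\mathrm{pinv}}\bm\xi_n(\btheta^*)$.
\item Output $\btheta^*_\de$ on the event $\cA=\{\btheta^*_\de\in K,\ L(\btheta^*_\de)\le\epsilon_n\}$, and start again otherwise.
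\end{enumerate}
\end{algorithm}

The pseudo-inverse discards singular values below a given fraction of the largest. We take this fraction to be smaller than the reciprocal condition number of the limiting Hessian, which is $\bm T$ in Theorem~\ref{thm:mild} and $\bm H_s$ in Theorem~\ref{thm:main}. Any fraction tending to zero will do. Applying Steps 2 and 3 to $\hat L$ in place of $L$ defines $\hat\btheta$ and $\hat\btheta_\de$. Applying them to $L_0$ defines $\hat\btheta_0$ and $\hat\btheta_{0,\de}$.

Let $P^*$ and $E^*$ denote probability and expectation given the data. The output of the algorithm follows $P^*(\cdot\mid\cA)$, which we call the accepted distribution. We write $\bm Z_n\mid\cA\rightsquigarrow\nu_n$ if the bounded Lipschitz distance between $\nu_n$ and the law of $\bm Z_n$ under $P^*(\cdot\mid\cA)$ tends to zero in probability.

\begin{definition}
Let $k_\alpha(\bm v)$ be the $\alpha$-quantile of $\bm v^\top\btheta^*_\de$ under the accepted distribution. AutoGFI is {\em calibrated} if $P\{\bm v^\top\btheta_0\le k_\alpha(\bm v)\}\to\alpha$ for all $\bm v\ne\bm0$ and all $\alpha\in(0,1)$.
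\end{definition}

\section{Smoothing Induced by Rejection}\label{sec:smooth}

The Gibbs conditioning principle \citep{Csiszar84} suggests that forcing $L$ to be small acts like a weight $\ee^{-L/s}$ for some $s>0$. Averaging this weight over $\bm U^*$ convolves the error density with $N(0,s)$. This motivates the following definitions, which are made under Assumptions~\ref{ass:model} and~\ref{ass:rej}(a) below.

Let $f$ be the error density, $\psi=-f'/f$, and $f_s$ the convolution of $f$ with $N(0,s)$. For $s\in[0,\infty]$ put
\[
a_s=\Big(\frac{s}{1+s}\Big)^{1/2},\qquad b_s=\frac1{1+s},\qquad
\chi_s=-(1+s)\frac{f_s'}{f_s},
\]
with $a_\infty=1$, $b_\infty=0$, $\chi_0=\psi$ and $\chi_\infty(e)=e$. Define
\[
R_{n,s}(\btheta)=\frac1n\sum_i\int_0^{e_i(\btheta)}\chi_s(u)\,du,\qquad R_s=ER_{n,s},
\]
and let $\tilde\btheta_s$ minimize $R_{n,s}$ over $K$. For finite $s$ it maximizes the smoothed likelihood $\prod_if_s(e_i(\btheta))$. Thus $\tilde\btheta_0$ is the maximum likelihood estimator, while $\tilde\btheta_\infty$ is the least squares estimator.

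\begin{definition}
A value $s\in[0,\infty]$ is {\em regular} if $R_s$ has a unique minimizer $\btheta_s$ on $K$, this point lies in the interior $K^o$, and both $\bm A_s=\nabla^2R_s(\btheta_s)$ and $E\{\dot G\dot G^\top(X,\btheta_s)\}$ are positive definite.
\end{definition}

The values $0$ and $\infty$, and all values near them, are always regular (Lemma~\ref{lem:reg}). At both ends $\btheta_s$ is the true parameter. Sections~\ref{sec:sym} and~\ref{sec:skew} give conditions under which every $s$ is regular.

Under the weight $\ee^{-L/s}$, the scaled residual $r=(e-U^*)/a_s$ has density
\begin{equation}\label{eq:q}
q_s(r\mid e)\propto f(e-a_sr)\exp(-b_sr^2/2).
\end{equation}
Formula \eqref{eq:q} makes sense for all $s\in[0,\infty]$. We write $E_s(\cdot\mid e)$ and $\Var_s(\cdot\mid e)$ for moments over $r$ with everything else fixed. For regular $s$, take $e=Y-G(X,\btheta_s)$, evaluate $\dot G$ and $\ddot G$ at $(X,\btheta_s)$, and set
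\begin{gather*}
\tau(s)=\tfrac12a_s^2\,E\{E_s(r^2\mid e)\},\qquad
\bm H_s=E\{\dot G\dot G^\top-a_s^2\chi_s(e)\ddot G\},\\
\begin{pmatrix}\bm\Gamma_s&\bm\gamma_s\\ \bm\gamma_s^\top&w_s\end{pmatrix}
=E\Var_s\left\{\begin{pmatrix}r\dot G\\ r^2/2\end{pmatrix}\,\middle|\,e\right\},\qquad
\bm C_s=\bm\Gamma_s-\bm\gamma_s\bm\gamma_s^\top/w_s .
\end{gather*}
The two covariance matrices in the main theorem are
\begin{equation}\label{eq:cov}
\bm\Omega_s=\bm A_s^{-1}E\{\chi_s(e)^2\dot G\dot G^\top\}\bm A_s^{-1},\qquad
\bm\Sigma_s=\begin{cases}a_s^2(\bm H_s\bm C_s^{-1}\bm H_s-b_s\bm H_s)^{-1},&s>0,\\ \bm A_0^{-1},&s=0.\end{cases}
\end{equation}
Finally, the tolerance determines a smoothing level $s_n$ through
\begin{equation}\label{eq:sn}
n\tau_n(s_n)=\epsilon_n,\qquad\text{where}\quad
\tau_n(s)=\frac{a_s^2}{2n}\sum_iE_s\{r^2\mid e_i(\tilde\btheta_s)\}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

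The dimension $p$ is fixed and $n\to\infty$. The proofs are in the supplementary material. We work under primitive conditions on the model, in place of the high-level conditions of \citet{Du24}.

\begin{assumption}\label{ass:model}
The set $K$ is compact and convex, $\btheta_0\in K^o$, and the following hold for some $k>4$.
\begin{enumerate}[(a)]
\item The pairs $(X_i,U_i)$ are i.i.d.\ copies of $(X,U)$, where $U$ is independent of $X$, $EU=0$, $EU^2=\sigma^2>0$ and $E|U|^k<\infty$.
\item The map $G(x,\cdot)$ is three times continuously differentiable. On $K$, it and its derivatives up to order three are bounded in norm by $M(x)$, and $EM(X)^k<\infty$.
\item $E\{G(X,\btheta)-G(X,\btheta_0)\}^2>0$ for $\btheta\ne\btheta_0$, and $\bm T=E\{\dot G\dot G^\top(X,\btheta_0)\}$ is positive definite.
\item The penalty is twice continuously differentiable, and both $\Xi_n=\sup_K\|\bm\xi_n\|$ and $\sup_K\|\nabla\bm\xi_n\|$ are $o_P(n)$.
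\end{enumerate}
\end{assumption}

Put $\mu_3=EU^3$, $\omega^2=(EU^4+3\sigma^4)/4$ and $\bm d=\bm T^{-1}E\dot G(X,\btheta_0)$. Let $(\bm Z_1,Z_2)$ be centered normal with
\[
\Var\bm Z_1=\sigma^2\bm T^{-1},\qquad \Var Z_2=1,\qquad \Cov(\bm Z_1,Z_2)=-\frac{\mu_3}{2\omega}\bm d .
\]
Denote by $\mathrm{SN}_t$ the law of $\bm Z_1$ given $Z_2\le t$. It is an extended skew-normal law \citep{AC14}. The first theorem covers acceptance probabilities that stay away from zero.

\begin{theorem}\label{thm:mild}
Let Assumption~\ref{ass:model} hold, and suppose that
\[
t_n=\frac{\epsilon_n-\hat L(\hat\btheta_\de)-n\sigma^2/2}{\omega n^{1/2}}\in(-\infty,\infty]
\]
is bounded below in probability. Then $P^*(\cA)-\Phi(t_n)\toP0$,
\[
n^{1/2}(\hat\btheta_\de-\hat\btheta_{0,\de})\toD N(\bm0,\sigma^2\bm T^{-1}),\qquad
n^{1/2}(\btheta^*_\de-\hat\btheta_\de)\mid\cA\rightsquigarrow\mathrm{SN}_{t_n},
\]
and
\[
\hat\btheta_{0,\de}-\btheta_0=O_P(\|\hat\btheta_0-\btheta_0\|^2)=O_P(\Xi_n^2/n^2).
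\]
\end{theorem}

For $\epsilon_n=\infty$ we have $\mathrm{SN}_\infty=N(\bm0,\sigma^2\bm T^{-1})$, and we recover the three conclusions of Theorem~6 of \citet{Du24}. The fiducial limit is now conditional on the data, and the bias bound is quadratic. Calibration at $\epsilon_n=\infty$ follows when $\Xi_n=o_P(n^{3/4})$. This rate cannot be relaxed: for $G=\ee^\theta$, $\theta_0=0$ and $\lambda_n(\theta)=\Xi_n\theta$, a Taylor expansion gives $\hat\theta_{0,\de}\sim\frac32(\Xi_n/n)^2$.

The main theorem treats the case in which acceptance is rare. Put $\bar\epsilon_n=\min_K\hat L+n\sigma^2/2$, which is the typical loss of an unpenalized proposal. Note that $\tau(0)=0$ and $\tau(\infty)=\sigma^2=\lim\bar\epsilon_n/n$.

\begin{assumption}\label{ass:rej}
The errors, the tolerance and the penalty satisfy the following.
\begin{enumerate}[(a)]
\item The error density $f$ is positive and twice continuously differentiable, and $\psi'$ is bounded.
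\item $(\bar\epsilon_n-\epsilon_n)/n^{1/2}\toP\infty$, and $\epsilon_n/n\toP\tau(s)$ for some regular $s\in[0,\infty]$.
\item $\Xi_n^4/(n^2\epsilon_n)\toP0$.
\end{enumerate}
\end{assumption}

The conditions on the errors allow normal and logistic laws, Student laws with more than four degrees of freedom, and skewed laws such as centered skew-normals. Part (b) puts no lower bound on the positive number $\epsilon_n$. When $\epsilon_n$ is of order $n$, part (c) is again $\Xi_n=o_P(n^{3/4})$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:rej} hold. With probability tending to one, \eqref{eq:sn} has a unique solution $s_n\in(0,\infty)$. It satisfies $s_n\toP s$ and $s_n=o_P(n^{1/2})$. Moreover,
\begin{gather}
n^{1/2}(\tilde\btheta_{s_n}-\btheta_{s_n})\toD N(\bm0,\bm\Omega_s),\label{eq:center}\\
n^{1/2}(\btheta^*_\de-\tilde\btheta_{s_n})\mid\cA\rightsquigarrow N(\bm0,\bm\Sigma_s),\label{eq:bvm}
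\end{gather}
and $-n^{-1}\log P^*(\cA)\toP J(s)$. Here $J(\infty)=0$, $J(0)=\infty$, and for $0<s<\infty$
\[
J(s)=-\tau(s)/s-E\log\{(2\pi s)^{1/2}f_s(Y-G(X,\btheta_s))\}\in(0,\infty).
\]
\end{theorem}

Theorem~\ref{thm:main} determines the coverage. If $n^{1/2}\bm v^\top(\btheta_{s_n}-\btheta_0)\toP\Delta\in[-\infty,\infty]$, then convergence of quantiles in \eqref{eq:bvm}, together with \eqref{eq:center}, gives
\begin{equation}\label{eq:coverage}
P\{\bm v^\top\btheta_0\le k_\alpha(\bm v)\}\to
\Phi\left\{\frac{\Delta+\Phi^{-1}(\alpha)(\bm v^\top\bm\Sigma_s\bm v)^{1/2}}{(\bm v^\top\bm\Omega_s\bm v)^{1/2}}\right\}.
\end{equation}
The next theorem finds the bias at both ends of the range of $s$. It also answers the question in Remark~1 of \citet{Du24}. Let $I_f=E\psi(U)^2$ be the Fisher information for location. Recall that $1/I_f<\sigma^2$ unless $f$ is normal.

\begin{theorem}\label{thm:eff}
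Under Assumptions~\ref{ass:model} and~\ref{ass:rej}(a),
\begin{equation}\label{eq:bias}
\btheta_s-\btheta_0=-\frac{E\psi(U)^3}{4I_f}\,s\,\bm d+o(s)\quad(s\to0),\qquad
\btheta_s-\btheta_0=\frac{\mu_3}{2s}\,\bm d+o(s^{-1})\quad(s\to\infty).
\end{equation}
Suppose also that $\epsilon_n=o_P(n)$ and that Assumption~\ref{ass:rej}(c) holds. Then
\[
n^{1/2}(\btheta^*_\de-\tilde\btheta_{s_n})\mid\cA\rightsquigarrow N(\bm0,I_f^{-1}\bm T^{-1}),
\]
and the following hold.
\begin{enumerate}[(a)]
\item If $\epsilon_n=o_P(n^{1/2})$, or $f$ is symmetric, or $\bm d=\bm0$, then $n^{1/2}(\tilde\btheta_{s_n}-\btheta_0)\toD N(\bm0,I_f^{-1}\bm T^{-1})$ and AutoGFI is calibrated.
\item If $\bm v^\top\bm d\,E\psi(U)^3\ne0$ and $\epsilon_n/n^{1/2}$ converges in probability to a constant in $(0,\infty]$, then AutoGFI is not calibrated. If that constant is $\infty$, the coverage of every equal-tailed interval for $\bm v^\top\btheta_0$ tends to zero.
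\end{enumerate}
\end{theorem}

\begin{remark}
Since $\bm\Omega_\infty=\sigma^2\bm T^{-1}$, the center can improve on least squares only when $s<\infty$, and then $J(s)>0$. So plain rejection needs exponentially many proposals to gain precision. In their simulations \citet{Du24} cut the losses at the upper quartile plus $1.5$ interquartile ranges. With exact quartiles this is Theorem~\ref{thm:mild} with $t_n\toP4\Phi^{-1}(3/4)\approx2.70$. In the limit it removes about $0.35\%$ of the draws, so its effect is slight. They also mention the choice $\epsilon_n=\epsilon'\min_K\hat L$ with $0<\epsilon'<1$. This has $\epsilon_n/n\to\epsilon'\sigma^2/2$ and belongs to the intermediate range.
\end{remark}

\section{Regression with Symmetric Errors}\label{sec:sym}

\subsection{Problem Definition}
In this section $f$ is symmetric about zero and unimodal. With $\psi_s=-f_s'/f_s$, define
\[
F_s=\frac1{E\psi_s'(U)}-s,\qquad V_s=\frac{E\psi_s(U)^2}{\{E\psi_s'(U)\}^2}\qquad(0\le s<\infty),
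\]
and $F_\infty=V_\infty=\sigma^2$. Note that $F_0=V_0=1/I_f$. The first term of $F_s$ is the variance factor of a posterior based on the smoothed likelihood. The term $-s$ reflects the optimization in Step~2.

\subsection{AutoGFI for Symmetric Errors}

\begin{theorem}\label{thm:sym}
Let Assumptions~\ref{ass:model} and~\ref{ass:rej}(a) hold, with $f$ symmetric and unimodal.
\begin{enumerate}[(a)]
\item Every $s$ is regular, $\btheta_s=\btheta_0$, and $\tau$ is an increasing bijection from $[0,\infty]$ to $[0,\sigma^2]$. Also $\bm\Sigma_s=F_s\bm T^{-1}$ and $\bm\Omega_s=V_s\bm T^{-1}$. Under Assumption~\ref{ass:rej}, an equal-tailed interval of level $1-\alpha$ therefore has limiting coverage
\[
2\Phi\{\Phi^{-1}(1-\alpha/2)(F_s/V_s)^{1/2}\}-1 .
\]
\item If $f$ is normal, then $F_s=V_s=\sigma^2$ for all $s$. Suppose instead that $f$ has all moments and is not normal. Let $\kappa$ be its first nonzero cumulant after the variance, and let $2j\ge4$ be its order. As $s\to\infty$,
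\[
F_s=\sigma^2+\frac{(-1/2)^{j-1}\kappa}{(j-1)!\,s^{j-1}}+O(s^{-j}),\qquad
V_s=\sigma^2-\frac{2\kappa^2}{(2j-1)!\,s^{2j-1}}+O(s^{-2j}).
\]
In particular $V_s<\sigma^2$ and $F_s\ne V_s$ for all large finite $s$.
\item For the error law $(1-\eta)N(0,\eta^2)+\eta N(0,1)$ and fixed $0<s<\infty$, we have $F_s/V_s\to\{s/(1+s)\}^{3/2}$ as $\eta\to0$.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Performance}
Part (b) shows that, for nonnormal errors, rejection starts to improve the center as soon as $s$ is finite. The width of the intervals changes at a different rate, however. If the fourth cumulant $\kappa$ is nonzero, the fiducial variance factor moves by about $-\kappa/(2s)$, while the sampling variance factor moves by about $-\kappa^2/(3s^3)$. For large finite $s$, positive excess kurtosis thus gives undercoverage. Negative excess kurtosis gives intervals that are longer than those without rejection.

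Part (c) shows that the loss of coverage can be severe. For $s=1$ and small $\eta$, a nominal $95\%$ interval has limiting coverage near $76\%$. Taking $s$ small and then $\eta$ small brings the coverage as close to zero as one likes.

\section{Regression with Skewed Errors}\label{sec:skew}

\subsection{Problem Definition}
Now let $\mu_3\ne0$, and consider a target $\bm v^\top\btheta_0$ with $\bm v^\top\bm d\ne0$. The standard example is a model with an intercept, $G(x,\btheta)=\theta^{(1)}+G^\flat(x,\theta^{(2)},\dots,\theta^{(p)})$. There the first column of $\bm T$ is $E\dot G$, so $\bm d=(1,0,\dots,0)^\top$.

\subsection{AutoGFI for Skewed Errors}

\begin{theorem}\label{thm:skew}
Let Assumptions~\ref{ass:model} and~\ref{ass:rej}(a) hold, with $\mu_3\bm v^\top\bm d\ne0$.
\begin{enumerate}[(a)]
\item If $\Xi_n=o_P(n^{3/4})$ and $t_n\toP t\in(-\infty,\infty]$, then AutoGFI is calibrated if and only if $t=\infty$.
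\item There is $s_1<\infty$ such that, if Assumption~\ref{ass:rej} holds with $s\in[s_1,\infty]$, the coverage of every equal-tailed interval for $\bm v^\top\btheta_0$ tends to zero. If in addition $s<\infty$, the accepted draws concentrate at $\btheta_s\ne\btheta_0$.
\item Suppose that $f$ is log-concave, the model has an intercept, and distinct points of $K$ give regression functions that are not almost surely equal. Then $E\chi_s(U-\delta)=0$ has a unique root $\delta_s$. Every $s$ with $\btheta_0+\delta_s\bm d\in K^o$ is regular, and $\btheta_s=\btheta_0+\delta_s\bm d$.
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Performance}
With skewed errors, rejecting any fixed positive fraction of the draws already spoils exact calibration. In the setting of part (c), the inconsistency affects only the intercept. Table~\ref{tab} collects the conclusions of Theorems~\ref{thm:mild} to~\ref{thm:skew}.

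\begin{table}[ht]
\caption{Behavior of AutoGFI as the tolerance decreases, when $\Xi_n^4=o_P(n^2\min(\epsilon_n,n))$. In the last column $\mu_3$, $E\psi(U)^3$ and $\bm v^\top\bm d$ are nonzero. LS stands for least squares.}\label{tab}
\begin{center}\small
\begin{tabular}{lll}
\toprule
Tolerance & Symmetric unimodal errors & Skewed errors\\
\midrule
$t_n\to\infty$ & calibrated, LS variance & calibrated, LS variance\\
$t_n\to t\in\mathbb R$ & calibrated, LS variance & not calibrated\\
$n^{1/2}\ll\bar\epsilon_n-\epsilon_n\ll n$ & calibrated, LS variance & coverage $\to0$\\
$\epsilon_n\sim n\tau(s)$, regular $s\in(0,\infty)$ & calibrated iff $F_s=V_s$ & concentrates at $\btheta_s$\\
$n^{1/2}\ll\epsilon_n\ll n$ & calibrated, efficient & coverage $\to0$\\
$\epsilon_n\ll n^{1/2}$ & calibrated, efficient & calibrated, efficient\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:conc}

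The tolerance in AutoGFI selects a point on a path of estimators that runs from least squares to maximum likelihood. Both ends of the path give valid inference, and the tight end is efficient. In between, the accepted distribution can have the wrong center or the wrong spread, and Theorem~\ref{thm:main} quantifies both errors.

Like the theory of \citet{Du24}, these results assume a fixed dimension, a smooth penalty and a known error law. They do not cover smoothing levels that are not regular. The efficiency result describes the accepted distribution, and sampling from it in practice will need a method other than plain rejection.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\section*{Technical Details}

Put $D=1+|U|+M(X)$, so that $ED^k<\infty$ and $|e_i(\btheta)|\le2D_i$ on $K$. The letters $c$ and $C$ denote positive constants. We use two standard facts from \citet{vdV98}.
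\begin{itemize}
\item {\em Uniform law of large numbers} (Example 19.8). Averages of i.i.d.\ functions that are continuous in a parameter from a compact metric space, and have an integrable envelope, converge uniformly almost surely.
\item {\em Donsker property} (Theorem 19.5 and Lemma 19.24). A class whose $L^2$ bracketing numbers grow polynomially is Donsker. In the empirical process, a random member of such a class that converges in $L^2$, in probability, may be replaced by its limit at a cost of $o_P(1)$. The bracketing condition holds for square integrable functions that are H\"older in a bounded Euclidean parameter with a square integrable H\"older constant.
\end{itemize}
By passing to subsequences, hypotheses stated in probability may be assumed to hold almost surely.

\begin{lemma}\label{lem:newton}
Let $\ell\in C^2(K)$ have a unique minimizer, which lies in $K^o$ and has a positive definite Hessian. Let $\ell_n\to\ell$ in $C^2(K)$ with uniformly bounded third derivatives, and let $\Xi_n=o(n)$. Let $\bm\vartheta^\circ$ minimize $\ell_n$, and let $\bm\vartheta$ and $\bm\vartheta_\de$ result from Steps 2 and 3 applied to $n\ell_n$. All three points converge to the minimizer of $\ell$, and for large $n$
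\[
\|\bm\vartheta-\bm\vartheta^\circ\|\le C\Xi_n/n,\quad
\|\bm\vartheta_\de-\bm\vartheta^\circ\|\le C\|\bm\vartheta-\bm\vartheta^\circ\|^2,\quad
0\le\ell_n(\bm\vartheta_\de)-\ell_n(\bm\vartheta^\circ)\le C(\Xi_n/n)^4 .
\]
The constant depends only on $\ell$ and the bound on the third derivatives.
\end{lemma}

\begin{proof}
The oscillation of $\lambda_n/n$ on $K$ tends to zero, so both minimizers converge to that of $\ell$. They eventually lie in a ball in $K^o$ on which $\nabla^2\ell_n\ge c\bm I$. Hence $\nabla\ell_n(\bm\vartheta^\circ)=\bm0$ and $\nabla\ell_n(\bm\vartheta)=-\bm\xi_n(\bm\vartheta)/n$, which gives the first bound. The pseudo-inverse is eventually the inverse, so Step~3 is a Newton step for $\ell_n$:
\[
\bm\vartheta_\de-\bm\vartheta^\circ=\{\nabla^2\ell_n(\bm\vartheta)\}^{-1}
\{\nabla\ell_n(\bm\vartheta^\circ)-\nabla\ell_n(\bm\vartheta)-\nabla^2\ell_n(\bm\vartheta)(\bm\vartheta^\circ-\bm\vartheta)\}.
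\]
Taylor's theorem gives the other two bounds.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:mild}]
Up to additive constants, $L_0/n$, $\hat L/n$ and $L/n$ converge almost surely in $C^2(K)$ to $\frac12E\{G(X,\btheta)-G(X,\btheta_0)\}^2$, with bounded third derivatives. Lemma~\ref{lem:newton} shows that all six estimators are consistent. It also gives the bias bound, because $\btheta_0$ minimizes $L_0$.

Let $(L_1,L_2)$ be $(L_0,\hat L)$ or $(\hat L,L)$, with penalized minimizers $\bm\vartheta_1$ and $\bm\vartheta_2$. Up to a constant, $L_2-L_1=-\sum_i\eta_iG_i$, where $\eta_i=U_i$ in the first case and $\eta_i=-U_i^*$ in the second. The first-order conditions give
\[
\nabla(L_1+\lambda_n)(\bm\vartheta_2)-\nabla(L_1+\lambda_n)(\bm\vartheta_1)=\sum_i\eta_i\dot G_i(\bm\vartheta_2).
\]
The centered classes $\{\eta\dot G(X,\btheta)\}$ and $\{\eta\ddot G(X,\btheta)\}$ are Donsker. With Assumption~\ref{ass:model}(d), this yields
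\begin{equation}\label{eq:lin}
n^{1/2}(\bm\vartheta_2-\bm\vartheta_1)=\bm T^{-1}n^{-1/2}\sum_i\eta_i\dot G_i(\btheta_0)+o_P(1).
\end{equation}
Therefore $\nabla^2L_2(\bm\vartheta_2)-\nabla^2L_1(\bm\vartheta_1)=O_P(n^{1/2})$ and $\bm\xi_n(\bm\vartheta_2)-\bm\xi_n(\bm\vartheta_1)=o_P(n^{1/2})$. Since $\Xi_n=o_P(n)$, the two debiasing corrections differ by $o_P(n^{-1/2})$. So \eqref{eq:lin} also holds for the debiased points. The first case gives the limit of $\hat\btheta_\de-\hat\btheta_{0,\de}$.

On the segment from $\hat\btheta_\de$ to $\btheta^*_\de$ we have $\nabla L=o_P(n)$. Hence $L(\btheta^*_\de)=L(\hat\btheta_\de)+o_P(n^{1/2})$. Also $\sum_iU_i^*\{e_i(\hat\btheta_\de)-U_i\}$ has conditional mean zero and conditional variance $o_P(n)$. Thus
\begin{equation}\label{eq:loss}
L(\btheta^*_\de)-\hat L(\hat\btheta_\de)-n\sigma^2/2=\sum_i\{\tfrac12(U_i^{*2}-\sigma^2)-U_iU_i^*\}+o_P(n^{1/2}).
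\end{equation}
Given the data, the summands in \eqref{eq:loss} and in the second case of \eqref{eq:lin} are independent over $i$ and centered. For almost every data sequence they satisfy Lyapunov's condition with exponent $k/2$. After \eqref{eq:loss} is divided by $\omega n^{1/2}$, the joint covariance of the two sums tends to that of $(\bm Z_1,Z_2)$. The remainders are conditionally negligible by Markov's inequality, and $P^*(\btheta^*_\de\in K)\toP1$.

Since $Z_2$ has a continuous law, this joint convergence holds uniformly over the level at which the second coordinate is truncated. As $\Phi(t_n)$ is bounded away from zero in probability, we may truncate at $t_n$ and normalize.
\end{proof}

From now on Assumptions~\ref{ass:model} and~\ref{ass:rej}(a) are in force. Then $|\psi(u)|\le C(1+|u|)$, so $f'$ is integrable and $f$ is bounded. Integration by parts gives $Eg'(U)=E\{g(U)\psi(U)\}$ whenever $g(U)$, $g'(U)$ and $g(U)\psi(U)$ are integrable. The identities in part (b) of the next lemma are forms of Tweedie's formula \citep[see][]{Efron11}.

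\begin{lemma}\label{lem:q}
The following hold for all $s,s'\in[0,\infty]$ and $e\in\mathbb R$.
\begin{enumerate}[(a)]
\item The density $q_s(r\mid e)$ is positive and continuous in $(s,r,e)$. Its first four moments are continuous in $(s,e)$, and $E_s(|r|^j\mid e)\le C(1+|e|)^j$ for $0\le j\le k$.
\item $E_s(r\mid e)=a_s\chi_s(e)$ and $a_s^2\chi_s'(e)=1-b_s\Var_s(r\mid e)$.
\item The functions $\chi_s(e)$ and $\chi'_s(e)$ are continuous in $(s,e)$. They are bounded in absolute value by $C(1+|e|)$ and $C(1+|e|)^2$ respectively. Also $|\chi_s(e)-\chi_{s'}(e)|\le C(1+|e|)^3|a_s-a_{s'}|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_s$ and $b=b_s=1-a^2$. For $0<s<\infty$, part (b) follows by differentiating $f_s(e)\propto E\exp\{-(e-U)^2/(2s)\}$ twice. At the endpoints it is immediate. Choose $s_0>0$ so that $1/2\le b+a^2\psi'\le2$ for $s\le s_0$.

Let $s\le s_0$. The function $-\log q_s(r\mid e)$ has second derivative in $[1/2,2]$, and derivative $-a\psi(e)$ at $r=0$. Its minimizer $r_0$ therefore satisfies $|r_0|\le C(1+|e|)$, and $q_s(r\mid e)\le\exp\{-(r-r_0)^2/4\}$. Dominated convergence gives (a). It also lets us differentiate $f_s(e)\propto\int f(e-ar)\ee^{-br^2/2}dr$ under the integral. With $\psi$ and $\psi'$ evaluated at $e-ar$, we get
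\begin{gather*}
b\chi_s=E_s(\psi\mid e),\qquad b\chi_s'=E_s(\psi'\mid e)-\Var_s(\psi\mid e),\\
\partial_a(b\chi_s)=-E_s(r\psi'\mid e)+\Cov_s(\psi,\,r\psi+ar^2\mid e).
\end{gather*}
These formulas give (c) on $[0,s_0]$. For later use, $|\psi(e-ar)-\psi(e)|\le Ca|r|$ implies
\begin{equation}\label{eq:de}
|\partial_eE_s(r^2\mid e)|=|\Cov_s(r^2,\psi\mid e)|\le Ca(1+|e|)^3\qquad(s\le s_0).
\end{equation}

Let $s\ge s_0$ and $\beta=1/s$. Then $ar$ has the law of $e-U$ reweighted by $\exp\{-\beta(e-U)^2/2\}$. This weight decreases in $|e-U|$, so Chebyshev's association inequality gives $E_s(|ar|^j\mid e)\le E|e-U|^j$. Continuity follows by dominated convergence. Moreover,
\begin{equation}\label{eq:dbeta}
|\partial_\beta E_s\{(ar)^j\mid e\}|=\tfrac12|\Cov_s\{(ar)^j,(ar)^2\mid e\}|\le C(1+|e|)^{j+2}\qquad(j=1,2).
\end{equation}
Here $a$ is bounded away from zero and $\beta=a^{-2}-1$. So (c) follows from (b) and \eqref{eq:dbeta}.
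\end{proof}

\begin{lemma}\label{lem:reg}
\begin{enumerate}[(a)]
\item The regular values form an open subset of $[0,\infty]$ containing $0$ and $\infty$, with $\bm A_0=I_f\bm T$ and $\bm A_\infty=\bm T$. On this set $\btheta_s$ is continuous, $\tau$ is continuous and strictly increasing, and $\bm H_s$, $\bm C_s$, $\bm\Sigma_s$ and $\bm\Omega_s$ are positive definite. Also $0<J(s)<\infty$ for regular $s\in(0,\infty)$.
\item Suppose that the limits in Assumption~\ref{ass:rej}(b) hold almost surely. Then almost surely $s_n$ exists in $(0,\infty)$ and is unique for large $n$, and
\[
s_n\to s,\qquad \tilde\btheta_{s_n}\to\btheta_s,\qquad \epsilon_n\asymp na_{s_n}^2,\qquad n^{1/2}b_{s_n}\to\infty .
\]
Furthermore $R_{n,s_n}(\btheta)-R_{n,s_n}(\tilde\btheta_{s_n})\ge c\|\btheta-\tilde\btheta_{s_n}\|^2$ on $K$. If $s=0$, then $s_n\sim2\epsilon_n/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $R_\infty$ and $R_0$ have the unique minimizer $\btheta_0$. For $R_\infty$ this is Assumption~\ref{ass:model}(c). For $R_0$ we use in addition that the Kullback--Leibler divergence between $f$ and a nontrivial translate is positive. The Hessians are $\bm T$ and $E\psi'(U)\bm T=I_f\bm T$. By Lemma~\ref{lem:q}, the map $s\mapsto R_s$ is continuous into $C^2(K)$. Hence regularity is an open condition, and $\btheta_s$ and $\tau(s)$ are continuous.

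Let $\Lambda(\beta,\btheta)=E\log\int f(u)\exp[-\beta\{Y-G(X,\btheta)-u\}^2/2]\,du$. It is finite by Jensen's inequality and strictly convex in $\beta\ge0$. For $\beta=1/s\in(0,\infty)$ it equals a constant minus $b_sR_s(\btheta)$, and $\partial_\beta\Lambda(\beta,\btheta_s)=-\tau(s)$. For distinct regular $s,s'\in(0,\infty)$ and $\beta'=1/s'$, therefore,
\[
\Lambda(\beta',\btheta_{s'})\ge\Lambda(\beta',\btheta_s)>\Lambda(\beta,\btheta_s)-(\beta'-\beta)\tau(s).
\]
Adding the same inequality with $s$ and $s'$ exchanged shows that $\tau$ is strictly increasing. Continuity extends this to the endpoints. The strict inequality with $\beta'=0$ says that $J(s)>0$.

The pair $(r,r^2/2)$ has a nonsingular covariance under $q_s$, and $E\dot G\dot G^\top$ is positive definite. So the block matrix in Section~\ref{sec:smooth} and its Schur complement $\bm C_s$ are positive definite. The matrix $\bm\Omega_s$ is positive definite because $E\{\chi_s(e)^2\mid X\}>0$. Lemma~\ref{lem:q}(b) gives
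\[
\bm H_s=a_s^2\bm A_s+b_s\bm\Gamma_s .
\]
Thus $\bm H_s$ is positive definite. For $s>0$ so is $\bm H_s-b_s\bm C_s$, and hence so is $\bm H_s\bm C_s^{-1}\bm H_s-b_s\bm H_s$.

(b) Let $\mathcal N$ be a compact interval of regular values that is a neighborhood of $s$ in $[0,\infty]$. Almost surely $R_{n,s'}\to R_{s'}$ in $C^2(K)$ uniformly in $s'$, since the envelopes are at most $CD^4$. So for large $n$ and all $s'\in\mathcal N$, the minimizer $\tilde\btheta_{s'}$ is unique, interior and continuous in $s'$. It converges uniformly to $\btheta_{s'}$, and the quadratic lower bound holds uniformly.

Consequently $\tau_n$ is continuous on $\mathcal N$ and converges uniformly there to $\tau$. The convexity argument in (a), with sample averages, shows that $\tau_n$ is strictly increasing on $(0,\infty)$. Also $\tau_n(0)=0<\epsilon_n/n<\bar\epsilon_n/n=\tau_n(\infty)$. The intermediate value theorem now gives $s_n$, and $s_n\to s$. By \eqref{eq:sn}, $\epsilon_n/(na_{s_n}^2)\to\frac12E\{E_s(r^2\mid e)\}\in(0,\infty)$. This limit is $1/2$ when $s=0$.

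It remains to show $n^{1/2}b_{s_n}\to\infty$ when $s=\infty$. By the definition of $\bar\epsilon_n$ and \eqref{eq:dbeta},
\[
\bar\epsilon_n-\epsilon_n\le\tfrac12\sum_i\big[e_i(\tilde\btheta_{s_n})^2+\sigma^2-a_{s_n}^2E_{s_n}\{r^2\mid e_i(\tilde\btheta_{s_n})\}\big]\le\frac C{s_n}\sum_iD_i^4 .
\]
Hence $n^{1/2}/s_n\to\infty$.
\end{proof}

For the next three lemmas, suppose that Assumption~\ref{ass:rej} holds. Fix a data sequence along which the assumed limits, Lemma~\ref{lem:reg}(b) and the laws of large numbers used below are valid. Constants may depend on this sequence, and $n$ is large. Abbreviate $a=a_{s_n}$, $b=b_{s_n}$ and $\tilde\btheta=\tilde\btheta_{s_n}$, so that $s_n=a^2/b$. The limits of $a$ and $b$ are $a_s$ and $b_s$.

We change measure as in \citet{BR60}. For $\btheta\in K$ let
\[
m(\btheta)=E^*\ee^{-L(\btheta)/s_n}=\prod_i(2\pi s_n)^{1/2}f_{s_n}(e_i(\btheta)),\qquad
dP_\btheta=\frac{\ee^{-L(\btheta)/s_n}}{m(\btheta)}\,dP^* .
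\]
Under $P_\btheta$ the variables $r_i=\{e_i(\btheta)-U_i^*\}/a$ are independent with densities $q_{s_n}(\cdot\mid e_i(\btheta))$. Put
\[
\bm W_\btheta=n^{-1/2}\sum_ir_i\dot G_i(\btheta),\qquad
Q_\btheta=\frac{L(\btheta)-\epsilon_n}{s_n}=b\Big(\sum_i\frac{r_i^2}2-\frac{\epsilon_n}{a^2}\Big),\qquad
\Pi(\btheta)=\frac{m(\btheta)\ee^{\epsilon_n/s_n}}{bn^{1/2}} .
\]
Then
\begin{equation}\label{eq:change}
dP^*=\Pi(\btheta)\,bn^{1/2}\ee^{Q_\btheta}\,dP_\btheta,
\end{equation}
and by Lemma~\ref{lem:reg}(b)
\begin{equation}\label{eq:ratio}
\frac{\Pi(\btheta)}{\Pi(\tilde\btheta)}=\frac{m(\btheta)}{m(\tilde\btheta)}
=\exp[-bn\{R_{n,s_n}(\btheta)-R_{n,s_n}(\tilde\btheta)\}]\le\exp(-cbn\|\btheta-\tilde\btheta\|^2).
\end{equation}
The local calculations are made at
\[
\bar\btheta=\tilde\btheta+n^{-1/2}\bm h,\qquad\text{where $\bm h=\bm0$ if $s>0$, and $\bm h\in\mathbb R^p$ is fixed but arbitrary if $s=0$.}
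\]
At this point we write $\bm W$ and $Q$ without subscripts. The next lemma is a local limit theorem. Its proof uses the smoothing method of \citet{Stone65} and \citet[Chapter~10]{Breiman68}.

\begin{lemma}\label{lem:llt}
\begin{enumerate}[(a)]
\item $P^*(Q_\btheta\le z)\le C\ee^z\Pi(\btheta)$ for all $\btheta\in K$ and $z\in\mathbb R$.
\item For each $z_0\in\mathbb R$, the finite measures $\Pi(\bar\btheta)^{-1}P^*\{(\bm W,Q)\in\cdot\,,\ Q\le z_0\}$ converge weakly to
\[
(2\pi w_s)^{-1/2}\,N(\bm0,\bm C_s)\otimes\ee^z1\{z\le z_0\}\,dz .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $D_0$ so that $D_i\le D_0$ for at least $n/2$ indices. For these indices, Lemma~\ref{lem:q}(a) shows that the density of $r_i$ is bounded below on $[-1,1]$, uniformly in $\btheta$ and $n$. So the law of $r_i$ contains the uniform law on $[-1,1]$ as a mixture component of fixed weight.

For uniform $r$, the pair $(r,r^2/2)$ has a nonsingular covariance, and its characteristic function has modulus less than one away from the origin. On each compact set, the modulus at $(x,y)$ is therefore at most $1-cy^2$. Multiplying over these indices gives, for fixed $\bm u$ and $y_0$,
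\begin{equation}\label{eq:cf}
\big|E_\btheta\exp\{\mathrm i\bm u^\top\bm W_\btheta+\mathrm iyQ_\btheta/(bn^{1/2})\}\big|\le\ee^{-cy^2}
\qquad(|y|\le y_0n^{1/2},\ \btheta\in K).
\end{equation}
Let $g$ be continuous and integrable, with a compactly supported Fourier transform $\hat g$. By Fourier inversion,
\begin{equation}\label{eq:fourier}
bn^{1/2}E_\btheta\{\ee^{\mathrm i\bm u^\top\bm W_\btheta}g(Q_\btheta)\}
=\frac1{2\pi}\int\hat g\Big(\frac y{bn^{1/2}}\Big)E_\btheta\exp\Big(\mathrm i\bm u^\top\bm W_\btheta+\frac{\mathrm iyQ_\btheta}{bn^{1/2}}\Big)dy .
\end{equation}
Since $b\le1$, \eqref{eq:cf} applies on the whole range of integration. The function $g_0(z)=\{\sin^2z+\sin^2(\sqrt2z)\}/z^2$ is of the required kind and is everywhere positive. Taking $\bm u=\bm0$ and translates of $g_0$ shows that $bn^{1/2}P_\btheta(z\le Q_\btheta\le z+1)\le C$ for all $z$ and $\btheta$. Summing over unit intervals in \eqref{eq:change} proves (a).

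For (b), consider $(\bm W,Q/(bn^{1/2}))$ under $P_{\bar\btheta}$. By Lemma~\ref{lem:q}(b), the mean of $\bm W$ is $-an^{1/2}\nabla R_{n,s_n}(\bar\btheta)$. By \eqref{eq:sn}, the mean of the last coordinate is
\[
\tfrac12n^{-1/2}\sum_i\big[E_{s_n}\{r^2\mid e_i(\bar\btheta)\}-E_{s_n}\{r^2\mid e_i(\tilde\btheta)\}\big].
\]
Both means vanish if $\bm h=\bm0$. If $s=0$ both are $O(a\|\bm h\|)=o(1)$, the second by \eqref{eq:de}. The covariance tends to the block matrix of Section~\ref{sec:smooth} by the uniform law of large numbers. The moment of order $k/2$ of $(r_i\dot G_i,r_i^2/2)$ is at most $CD_i^k$, so Lyapunov's central limit theorem applies.

By \eqref{eq:cf} and dominated convergence, \eqref{eq:fourier} at $\bar\btheta$ tends to
\[
\frac{\hat g(0)}{2\pi}\int\exp\{-\tfrac12(\bm u^\top\bm\Gamma_s\bm u+2y\bm u^\top\bm\gamma_s+w_sy^2)\}dy
=\frac{\int g}{(2\pi w_s)^{1/2}}\,\ee^{-\bm u^\top\bm C_s\bm u/2}.
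\]
Apply this to $g(z)=g_0(z)\ee^{\mathrm ixz}$ for each real $x$. L\'evy's continuity theorem shows that the law of $(\bm W,Q)$ under $P_{\bar\btheta}$, weighted by $bn^{1/2}g_0(Q)$, converges weakly to $(2\pi w_s)^{-1/2}N(\bm0,\bm C_s)\otimes g_0(z)dz$. We may multiply by $\ee^z1\{-z_1\le z\le z_0\}/g_0(z)$, which is bounded and almost everywhere continuous. By (a), the omitted part $\{Q<-z_1\}$ has mass at most $C\ee^{-z_1}$. Use \eqref{eq:change} and let $z_1\to\infty$.
\end{proof}

Let $\btheta^\circ$ minimize $L$ over $K$ without a penalty, and let $\cA^\circ=\{L(\btheta^\circ)\le\epsilon_n\}$. Then $\cA\subset\cA^\circ$. The function $(2L)^{1/2}$ is $Cn^{1/2}$-Lipschitz on $K$. On $\cA^\circ$ we therefore have $L\le Cn$ throughout $K$, and the Cauchy--Schwarz inequality gives $\|\nabla^2L\|\le Cn$. Consequently, for some constant $C_1$,
\begin{equation}\label{eq:upper}
Q_\btheta\le C_1n\|\btheta-\btheta^\circ\|^2/s_n\quad\text{for all }\btheta\in K,\quad\text{on }\cA^\circ\cap\{\btheta^\circ\in K^o\}.
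\end{equation}

\begin{lemma}\label{lem:tight}
We have
\[
\lim_{\rho\to\infty}\limsup_{n\to\infty}\frac{a^p}{\Pi(\tilde\btheta)}\,P^*\{\cA^\circ,\ (bn)^{1/2}\|\btheta^\circ-\tilde\btheta\|>\rho\}=0 .
\]
\end{lemma}

\begin{proof}
Choose $\delta>0$ so that the ball of radius $3\delta$ about $\btheta_s$ lies in $K^o$. First consider the part of the event on which $\|\btheta^\circ-\tilde\btheta\|\le\delta$. The ball about $\btheta^\circ$ of radius $(s_n/n)^{1/2}=a(bn)^{-1/2}\to0$ then lies in $K$. Each $\btheta$ in this ball satisfies $(bn)^{1/2}\|\btheta-\tilde\btheta\|>\rho-1$, and $Q_\btheta\le C_1$ by \eqref{eq:upper}. By Fubini's theorem, Lemma~\ref{lem:llt}(a) and \eqref{eq:ratio}, this part has probability at most
\[
\frac{C(bn)^{p/2}}{a^p}\int_{\btheta\in K:\,(bn)^{1/2}\|\btheta-\tilde\btheta\|>\rho-1}P^*(Q_\btheta\le C_1)\,d\btheta
\le\frac{C\Pi(\tilde\btheta)}{a^p}\int_{\|\bm y\|>\rho-1}\ee^{-c\|\bm y\|^2}d\bm y .
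\]

On the remaining part, $\btheta^\circ$ may lie on the boundary of $K$. By convexity, the points of $K$ within $a/n$ of $\btheta^\circ$ fill a volume of at least $c(a/n)^p$. At each of them the Lipschitz bound and $\epsilon_n\le Cna^2$ give $L(\btheta)\le\epsilon_n+Ca^2$, so $Q_\btheta\le C$. The same use of Fubini's theorem bounds the probability by $C(n/a)^p\Pi(\tilde\btheta)\exp(-cbn\delta^2/4)$. This is $o\{a^{-p}\Pi(\tilde\btheta)\}$ because $bn\ge n^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\cB_\rho(\btheta)=\{\|\btheta^\circ-\btheta\|\le\rho(s_n/n)^{1/2}\}$ and $\bm S\sim N(\bm0,\bm H_s^{-1}\bm C_s\bm H_s^{-1})$. For every $\rho>0$ and every bounded continuous $\varphi$,
\[
\frac{E^*[\varphi\{n^{1/2}(\btheta^*_\de-\bar\btheta)/a\};\ \cA\cap\cB_\rho(\bar\btheta)]}{\Pi(\bar\btheta)}
\to\frac{E[\varphi(\bm S)\exp(b_s\bm S^\top\bm H_s\bm S/2);\ b_s\|\bm S\|^2\le\rho^2]}{(2\pi w_s)^{1/2}} .
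\]
\end{lemma}

\begin{proof}
Put $z_0=(C_1+\|\bm H_s\|)\rho^2$. On $\cA\cap\cB_\rho(\bar\btheta)$ the point $\btheta^\circ$ is interior, so $Q\le z_0$ by \eqref{eq:upper}. We may thus work under the finite measure $\nu_n=\Pi(\bar\btheta)^{-1}P^*(\,\cdot\cap\{Q\le z_0\})$. By \eqref{eq:change}, $\nu_n\le Cn^{1/2}P_{\bar\btheta}$.

With $\Delta_i(\btheta)=G_i(\btheta)-G_i(\bar\btheta)$, let
\[
\ell_n(\btheta)=\frac{L(\btheta)-L(\bar\btheta)}n=\frac1n\sum_i\{\tfrac12\Delta_i(\btheta)^2-ar_i\Delta_i(\btheta)\}.
\]
By Lemma~\ref{lem:q} and the uniform law of large numbers, $E_{\bar\btheta}\ell_n$ converges in $C^2(K)$ to
\[
\ell(\btheta)=E\big[\tfrac12\{G(X,\btheta)-G(X,\btheta_s)\}^2-a_s^2\chi_s(e)\{G(X,\btheta)-G(X,\btheta_s)\}\big].
\]
This function vanishes at $\btheta_s$, where its Hessian is $\bm H_s$. We claim that $\btheta_s$ is its unique minimizer. For $s=0$ this is Assumption~\ref{ass:model}(c). For $s>0$ we have $\bar\btheta=\tilde\btheta$, and Jensen's inequality gives
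\[
m(\btheta)/m(\tilde\btheta)=E_{\tilde\btheta}\exp\{-n\ell_n(\btheta)/s_n\}\ge\exp\{-nE_{\tilde\btheta}\ell_n(\btheta)/s_n\}.
\]
Comparing with \eqref{eq:ratio} and passing to the limit yields $\ell(\btheta)\ge ca_s^2\|\btheta-\btheta_s\|^2$. This proves the claim.

Under $P_{\bar\btheta}$, the values of $\ell_n$ and of its first two derivatives at any point have variance at most $Cn^{-2}\sum_iD_i^4=O(1/n)$. All derivatives up to order three are bounded on $K$ by $Cn^{-1}\sum_i(D_i^2+|r_i|D_i)$. This bound has bounded mean and variance $O(1/n)$. Now apply Chebyshev's inequality on a finite net of $K$. For every $\eta>0$, outside an event of $P_{\bar\btheta}$-probability $O(1/n)$, the third derivatives are bounded by a fixed constant and $\|\ell_n-\ell\|_{C^2(K)}\le\eta$. The exceptional event has $\nu_n$-measure $O(n^{-1/2})$. So Lemma~\ref{lem:newton} applies in $\nu_n$-measure, and below $o(1)$ refers to this mode of convergence.

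We have $\nabla\ell_n(\bar\btheta)=-an^{-1/2}\bm W$, and $\bm W$ is tight under $\nu_n$ by Lemma~\ref{lem:llt}(b). Taylor's theorem gives
\[
\frac{n^{1/2}(\btheta^\circ-\bar\btheta)}a=\bm H_s^{-1}\bm W+o(1),\qquad
\frac{L(\bar\btheta)-L(\btheta^\circ)}{a^2}=\tfrac12\bm W^\top\bm H_s^{-1}\bm W+o(1).
\]
Assumption~\ref{ass:rej}(c) and $\epsilon_n\asymp na^2$ imply $\Xi_n^4/(n^3a^2)\to0$. By Lemma~\ref{lem:newton}, both expansions therefore remain true with $\btheta^*_\de$ in place of $\btheta^\circ$, and $\nu_n(\btheta^*_\de\notin K)\to0$. Up to sets of vanishing $\nu_n$-measure, then,
\[
\cA=\{Q\le\tfrac12b_s\bm W^\top\bm H_s^{-1}\bm W+o(1)\},\qquad
\cB_\rho(\bar\btheta)=\{b_s\|\bm H_s^{-1}\bm W\|^2\le\rho^2+o(1)\}.
\]
The limiting region is contained in $\{z\le z_0\}$, and its boundary is null for the limit measure in Lemma~\ref{lem:llt}(b). Apply that lemma and integrate $\ee^z$ over $z$.
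\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
The statements about $s_n$ are in Lemma~\ref{lem:reg}(b). We prove \eqref{eq:bvm} for the fixed data sequence. Let $\bm\zeta=n^{1/2}(\btheta^*_\de-\tilde\btheta)$, and let $\varphi$ be bounded and continuous.

Suppose first that $s>0$. Then $\cB_\rho(\tilde\btheta)=\{(bn)^{1/2}\|\btheta^\circ-\tilde\btheta\|\le a\rho\}$ and $a\to a_s>0$. Let $\rho\to\infty$ in Lemma~\ref{lem:local} and use Lemma~\ref{lem:tight} to get
\[
\frac{E^*[\varphi(\bm\zeta/a);\cA]}{\Pi(\tilde\btheta)}\to
c_0\int\varphi(\bm y)\exp\{-\tfrac12\bm y^\top(\bm H_s\bm C_s^{-1}\bm H_s-b_s\bm H_s)\bm y\}\,d\bm y,
\]
where $c_0>0$ does not depend on $\varphi$. The integral converges by Lemma~\ref{lem:reg}(a). Dividing by the case $\varphi=1$ gives \eqref{eq:bvm}.

Suppose next that $s=0$, so that $a\to0$, $b\to1$ and $s_n\sim a^2$. A single tilt now describes only a window of width $an^{-1/2}$, so we average over $\bm h$. By \eqref{eq:ratio}, $\Pi(\bar\btheta)/\Pi(\tilde\btheta)\to\exp(-\bm h^\top\bm A_0\bm h/2)$. Lemma~\ref{lem:local} with $\rho=1$ gives weak convergence for $(\bm\zeta-\bm h)/a$, to a finite measure whose mass $c_1>0$ does not depend on $\bm h$. Since $a\to0$, it follows that
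\[
\frac{E^*[\varphi(\bm\zeta);\ \cA\cap\cB_1(\tilde\btheta+n^{-1/2}\bm h)]}{\Pi(\tilde\btheta)}\to c_1\varphi(\bm h)\ee^{-\bm h^\top\bm A_0\bm h/2}.
\]
The left side is bounded uniformly over $\|\bm h\|\le\rho$, by \eqref{eq:upper}, Lemma~\ref{lem:llt}(a) and \eqref{eq:ratio}. Integrate over this ball and use Fubini's theorem:
\[
\frac{v_ps_n^{p/2}}{\Pi(\tilde\btheta)}E^*[\varphi(\bm\zeta)\varpi_\rho;\cA]\to c_1\int_{\|\bm h\|\le\rho}\varphi(\bm h)\ee^{-\bm h^\top\bm A_0\bm h/2}d\bm h .
\]
Here $v_p$ is the volume of the unit ball. The weight $\varpi_\rho\in[0,1]$ is the fraction of the ball of radius $s_n^{1/2}$ about $n^{1/2}(\btheta^\circ-\tilde\btheta)$ that lies in $\{\|\bm h\|\le\rho\}$. It equals one unless $n^{1/2}\|\btheta^\circ-\tilde\btheta\|>\rho-1$. By Lemma~\ref{lem:tight} we may let $\rho\to\infty$ and drop $\varpi_\rho$. Dividing by the case $\varphi=1$ again gives \eqref{eq:bvm}.

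In both cases we have also shown that
\[
P^*(\cA)\asymp a^{-p}\Pi(\tilde\btheta)=\frac{m(\tilde\btheta)\ee^{\epsilon_n/s_n}}{a^pbn^{1/2}},\qquad 1\le bn^{1/2}\le n^{1/2}.
\]
For $0<s<\infty$, the uniform law of large numbers gives the rate $J(s)$. For $s=\infty$, we have $\epsilon_n/s_n=o(n)$ and $1\ge m(\tilde\btheta)\ge\exp\{-E^*L(\tilde\btheta)/s_n\}=\ee^{-o(n)}$, so the rate is zero. For $s=0$, we have $\epsilon_n/s_n=O(n)$ and $m(\tilde\btheta)\le(Ca)^n$ because $f$ is bounded, so the rate is infinite.

It remains to prove \eqref{eq:center}, in which the data are random. Let $\bm\Psi_{s',\btheta}=\chi_{s'}(Y-G(X,\btheta))\dot G(X,\btheta)$. By Lemma~\ref{lem:q}(c), this function is bounded by $CD^2$ and is Lipschitz in $(a_{s'},\btheta)$ with constant $CD^4$. It is therefore H\"older of order $\delta=\min\{1,(k-4)/4\}$ with the square integrable constant $CD^{2+2\delta}$. So the class is Donsker.

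The sample mean of $\bm\Psi_{s_n,\tilde\btheta}$ is zero with probability tending to one. Also $E\bm\Psi_{s',\btheta}=-\nabla R_{s'}(\btheta)$, which vanishes at $\btheta_{s'}$. With $\mathbb G_n$ denoting the empirical process,
\[
\mathbb G_n\bm\Psi_{s,\btheta_s}+o_P(1)=n^{1/2}\{\nabla R_{s_n}(\tilde\btheta)-\nabla R_{s_n}(\btheta_{s_n})\}
=\{\bm A_s+o_P(1)\}\,n^{1/2}(\tilde\btheta-\btheta_{s_n}).
\]
The central limit theorem gives \eqref{eq:center}.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:eff}]
We have $\nabla R_s(\btheta_0)=-E\chi_s(U)\,\bm T\bm d$ and $\nabla R_s(\btheta_s)=\bm0$. Hence
\begin{equation}\label{eq:shift}
\btheta_s-\btheta_0=E\chi_s(U)\,\{\bm A+o(1)\}^{-1}\bm T\bm d,
\end{equation}
with $\bm A=I_f\bm T$ as $s\to0$ and $\bm A=\bm T$ as $s\to\infty$.

Let $Z$ be standard normal and let $Z'$ have density $1-|x|$ on $[-1,1]$, with $U$, $Z$ and $Z'$ independent. Taylor's formula gives $f_s(u)-f(u)=\frac s2E\{Z^2f''(u-s^{1/2}ZZ')\}$. Since $\int\chi_sf_s=0$ and $f''=(\psi^2-\psi')f$,
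\[
E\chi_s(U)=-\tfrac s2E\big[Z^2\chi_s(U+s^{1/2}ZZ')\{\psi(U)^2-\psi'(U)\}\big].
\]
As $s\to0$, the expectation on the right tends to $E(\psi^3-\psi\psi')(U)$ by Lemma~\ref{lem:q}(c) and dominated convergence. Integration by parts shows that this equals $\frac12E\psi(U)^3$.

For large $s$, put $\beta=1/s$. The function $a_s^2\chi_s(e)=E_s(a_sr\mid e)$ equals $e$ at $\beta=0$. Its derivative in $\beta$ there is $-\frac12\Cov\{e-U,(e-U)^2\}=\mu_3/2-\sigma^2e$. By \eqref{eq:dbeta} and dominated convergence, $E\chi_s(U)=\mu_3/(2s)+o(1/s)$. This proves \eqref{eq:bias}.

If $\epsilon_n=o_P(n)$, then Assumption~\ref{ass:rej}(b) holds with $s=0$, and $\bm\Sigma_0=\bm\Omega_0=I_f^{-1}\bm T^{-1}$. By Lemma~\ref{lem:reg}(b) and \eqref{eq:bias},
\[
n^{1/2}(\btheta_{s_n}-\btheta_0)=-\frac{\epsilon_n}{n^{1/2}}\Big\{\frac{E\psi(U)^3}{2I_f}\bm d+o_P(1)\Big\}.
\]
If $f$ is symmetric or $\bm d=\bm0$, then \eqref{eq:shift} gives $\btheta_s=\btheta_0$ exactly for small $s$. All remaining claims follow from Theorem~\ref{thm:main} and \eqref{eq:coverage}.
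\end{proof}

For the last two proofs, let $h_s(y)=E\int_0^{U-y}\chi_s(u)\,du$. Then $R_s(\btheta)=Eh_s\{G(X,\btheta)-G(X,\btheta_0)\}$.

\begin{proof}[Proof for Theorem~\ref{thm:sym}]
(a) Let $\phi_s$ be the $N(0,s)$ density. For $u>0$ and $0<s<\infty$,
\[
-f_s'(u)=\int_0^\infty\{-f'(y)\}\{\phi_s(u-y)-\phi_s(u+y)\}\,dy>0 .
\]
So $\chi_s$ is odd, and it is positive on $(0,\infty)$ for $s>0$ and nonnegative there for $s=0$. Thus $h_s$ is even, and for $y\ge0$
\[
h_s'(y)=\int_0^\infty\chi_s(u)\{f(u-y)-f(u+y)\}\,du\ge0,\qquad h_s''(0)=E\{\chi_s(U)\psi(U)\}>0 .
\]
Zero is therefore the unique minimizer of $h_s$. Hence $s$ is regular, with $\btheta_s=\btheta_0$ and $\bm A_s=E\chi_s'(U)\bm T$. The claim about $\tau$ follows from Lemma~\ref{lem:reg}(a).

By symmetry, $\bm H_s=\bm T$ and $\bm\gamma_s=\bm0$. So $\bm C_s=v\bm T$ with $v=E\Var_s(r\mid U)$, and $\bm\Sigma_s=a_s^2v(1-b_sv)^{-1}\bm T^{-1}$ for $s>0$. For $0<s<\infty$, Lemma~\ref{lem:q}(b) gives $1-b_sv=sE\psi_s'(U)$, and therefore $\bm\Sigma_s=F_s\bm T^{-1}$. The endpoint cases and the formula for $\bm\Omega_s$ are immediate. The coverage follows from \eqref{eq:coverage}.

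(b) In the normal case $\psi_s(u)=u/(\sigma^2+s)$, and the claim is a direct calculation. In general, put $\beta=1/s$ and
\[
g(e)=s\psi_s(e)=e-\partial_y\Theta(\beta e,\beta),\qquad \Theta(y,\beta)=\log E\exp(yU-\beta U^2/2).
\]
Then
\begin{equation}\label{eq:FV}
F_s=s\{1/Eg'(U)-1\},\qquad V_s=Eg(U)^2/\{Eg'(U)\}^2 .
\end{equation}
The $l$th derivative of $g(e)$ in $\beta\ge0$ is a joint cumulant of $a_sr$ and $l$ copies of $-(a_sr)^2/2$. As in Lemma~\ref{lem:q}, it is bounded by $C_l(1+|e|)^{2l+1}$. So $g$ has a Taylor expansion of every order at $\beta=0$, with a remainder bounded by a polynomial in $|e|$. Its coefficients can be read from the formal power series of $\Theta$.

Give the monomial $y^l\beta^m$ the weight $l+2m$. In the series for $E\exp(yU-\beta U^2/2)$, the terms of weight $i$ carry the factor $EU^i$. The moments of $U$ and of $N(0,\sigma^2)$ agree below order $2j$, and differ by $\kappa$ at order $2j$. Odd moments vanish. Hence, as formal series,
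\[
\partial_y\Theta=\frac{\sigma^2y}{1+\beta\sigma^2}+\kappa\sum_{l+2m=2j-1}\frac{y^l(-\beta/2)^m}{l!\,m!}
+(\text{terms of odd weight at least }2j+1).
\]
Substituting $y=\beta e$ gives
\[
g(e)=\frac e{1+\beta\sigma^2}-\sum_{l=1,3,\dots,2j-1}c_l(\beta)e^l+O\{\beta^{2j}(1+|e|)^{4j+1}\},
\]
where $c_l=O(\beta^{j+1})$ for $l\ge3$, and
\[
c_1=\frac{\kappa(-1/2)^{j-1}}{(j-1)!}\beta^j+O(\beta^{j+1}),\qquad c_{2j-1}=\frac{\kappa\beta^{2j-1}}{(2j-1)!}.
\]
It follows that $Eg'(U)=E\{g(U)\psi(U)\}=(1+\beta\sigma^2)^{-1}-c_1+O(\beta^{j+1})$. With \eqref{eq:FV}, this gives the expansion of $F_s$.

Next let $\Upsilon=g(U)/Eg'(U)-U$, so that $V_s=\sigma^2+2E(U\Upsilon)+E\Upsilon^2$. We have $E\Upsilon^2=O(\beta^{2j})$ and
\[
E(U\Upsilon)=E[\{U-\sigma^2\psi(U)\}g(U)]/Eg'(U).
\]
The quantity $E[\{U-\sigma^2\psi(U)\}U^l]=EU^{l+1}-l\sigma^2EU^{l-1}$ is zero for odd $l<2j-1$ and equals $\kappa$ for $l=2j-1$. So $E(U\Upsilon)=-\kappa c_{2j-1}+O(\beta^{2j})$, which gives the expansion of $V_s$.

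(c) For $0<\eta<1$ this mixture is symmetric and unimodal. It satisfies Assumption~\ref{ass:rej}(a), because $\psi'(u)\to1$ as $|u|\to\infty$. Let $u_1(e)$ and $u_2(e)$ be the first two moments of the error law reweighted by $\exp\{-(e-u)^2/(2s)\}$. Then $g(e)=e-u_1(e)$ and $g'=1-(u_2-u_1^2)/s$. With $\bar v=E\{u_2(U)-u_1(U)^2\}$, formula \eqref{eq:FV} becomes
\[
F_s/V_s=\bar v(1-\bar v/s)\big/E\{U-u_1(U)\}^2 .
\]
The reweighted law is a mixture of two normal laws with variances at most one and means at most $|e|$ in absolute value. So $u_1^2\le u_2\le1+e^2$. Since $E|U|$ and $EU^2$ are $O(\eta)$, both $u_1$ and $u_2$ are $O(\eta)$ uniformly on bounded sets. For fixed $z$ and standard normal $Z$,
\[
u_2(\eta z)/\eta\to E\{Z^2\ee^{-Z^2/(2s)}\}=\{s/(1+s)\}^{3/2}.
\]
Now integrate over the two components of the law of $U$. The part of the narrow component outside $[-1,1]$ contributes $o(\eta)$, and dominated convergence applies to the rest. We obtain $\bar v/\eta\to\{s/(1+s)\}^{3/2}$, coming from the narrow component. We also obtain $E\{U-u_1(U)\}^2/\eta\to1$, coming from the wide one.
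\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:skew}]
(a) By Theorem~\ref{thm:mild}, $n^{1/2}(\hat\btheta_\de-\btheta_0)\toD N(\bm0,\sigma^2\bm T^{-1})$. The vector $(\bm Z_1,Z_2)$ is nondegenerate, because the term $U_iU_i^*$ in \eqref{eq:loss} is uncorrelated with the other terms that define it. Each one-dimensional projection of $\mathrm{SN}_t$ therefore has a positive density, and the accepted quantiles converge. Calibration is thus equivalent to $\mathrm{SN}_t=N(\bm0,\sigma^2\bm T^{-1})$. This holds for $t=\infty$. For finite $t$, the law $\mathrm{SN}_t$ has mean $\mu_3\Phi'(t)\bm d/\{2\omega\Phi(t)\}\ne\bm0$.

(b) By \eqref{eq:bias}, $\bm v^\top(\btheta_s-\btheta_0)\ne0$ for all large finite $s$. For $s=\infty$, we use \eqref{eq:bias} together with $n^{1/2}/s_n\toP\infty$. In both cases $\Delta=\pm\infty$ in \eqref{eq:coverage}. Concentration at $\btheta_s$ follows from \eqref{eq:center} and \eqref{eq:bvm}.

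(c) Convolution preserves log-concavity, so $\chi_s'\ge0$. This function is not identically zero and $f>0$, so $h_s''>0$ everywhere. The convex function $\int_0^e\chi_s$ tends to infinity as $|e|\to\infty$, and by Fatou's lemma so does $h_s$. Hence $h_s$ has a unique critical point $\delta_s$, which is its minimizer.

When $\btheta_0+\delta_s\bm d\in K^o$, the minimizers of $R_s$ are the points with $G(X,\btheta)=G(X,\btheta_0)+\delta_s$ almost surely. The only such point is $\btheta_0+\delta_s\bm d$. There $E\dot G\dot G^\top=\bm T$ and $\bm A_s=h_s''(\delta_s)\bm T$, so $s$ is regular.
\end{proof}

\end{document}
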